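# Can a Convex Loss Outperform Logistic Regression?: Almost Everywhere Optimality in Normal Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers are commonly fitted by minimizing a convex loss, and the loss determines how quickly the error rate approaches the Bayes error. For two equally likely normal classes, Lee and Wang computed the asymptotic efficiency of several losses and found the squared hinge loss more efficient than logistic regression. This paper extends the comparison to every fixed, nonnegative, nondegenerate convex loss of at most exponential growth. We allow arbitrary class proportions and any number of normal classes, with a common covariance and affinely independent means, in fixed dimension. We show that each such loss is of one of three kinds. It is a rescaled logistic loss, or it is strictly less efficient than logistic regression at every parameter value, or it has efficiency zero outside a parameter set of codimension at least one. Hence no loss of this class improves on logistic regression on a set of positive measure. For two classes the bound on the exceptional set is attained: the smooth support vector machine (SVM) beats logistic regression whenever the proportions are equal and is inconsistent whenever they are not. With at least two attributes, a logistic recalibration of its score beats logistic regression for all proportions.

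**Key words:** Classification; Convex Loss; Efficiency; Error Rate; LDA; Logistic Regression; Superefficiency; SVM

## 1 Introduction

Many classification rules are obtained by minimizing a convex loss over training data. Logistic regression, the support vector machine (SVM) and boosting are familiar examples. When the class of discriminant functions is rich enough, a wide range of losses are Bayes risk consistent (Zhang 2004; Bartlett et al. 2006), so a finer criterion is needed to choose among them.

Efron (1975) provided one. For two normal classes, he compared the expected excess error rates of logistic regression and linear discriminant analysis (LDA) through their limiting ratio, the asymptotic relative efficiency (ARE). Bull and Donner (1987) studied the efficiency of logistic regression for several classes. Building on Koo et al. (2008), Lee and Wang (2015) derived the ARE of the SVM, the smooth SVM, the Huberized SVM and boosting for two equally likely classes. At each class separation they tabulated, the smooth SVM, which uses the squared hinge loss, was more efficient than logistic regression. They also observed that with unequal proportions the three SVMs generally have a biased intercept, while boosting remains consistent.

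Later work has considered general losses when the dimension is proportional to the sample size. For two equally likely normal classes and no intercept, Mai and Liao (2019) and Taheri et al. (2020) show that the squared error loss is optimal. Mignacco et al. (2020) give limiting error rates for ridge-penalized convex losses and arbitrary proportions. In fixed dimension, Chang et al. (2026) establish consistency of the SVM slope in binary choice models. They obtain consistency of the intercept under a symmetry condition, and otherwise re-estimate it at the cube-root rate.

These results raise a basic question. Is there a convex loss that is more efficient than logistic regression over the normal model, or at least over some open part of it? Such a loss could exploit normality, and it would need to recover the log odds only up to a factor that may vary with the parameters.

We show that the answer is no for every fixed loss satisfying conditions C1–C3 below, with any number of classes having affinely independent means. The key step is a rigidity theorem. If a loss recovers the Bayes boundary on a set of normal models of positive measure, then it is a proper loss with the logit link. Combined with a comparison of such losses, this shows that logistic regression is optimal almost everywhere and is the only loss with that property, up to rescaling. The advantage of the smooth SVM is thus confined to a null set, as superefficiency is in the theory of Le Cam (1953).

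Some ingredients are known. Losses with the logit link are studied by Eguchi and Copas (2002) and, as proper composite losses, by Reid and Williamson (2010). Their consistency under a logistic model is familiar, and the covariance inequality we use for them is that of Godambe (1960). The new points are the converse, that no other loss is consistent on a set of positive measure, and the resulting classification of losses by error rate efficiency. Our proof of the converse adapts the stratification by order of vanishing used for zero sets of parabolic equations (Han and Lin 1994).

Section 2 sets up the comparison. Section 3 describes the limiting behavior of the discriminant coefficients and proves the rigidity theorem. Section 4 contains the main result, Theorem 2. Section 5 gives explicit efficiencies for two classes, and Section 6 concludes. Supporting proofs are in the Appendix.

## 2 Background and Framework

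The training data $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and $Y\in\{0,1,\dots,d\}$. Both $p$ and $d\ge1$ are fixed. For $s\in\mathbb R^d$ we put $s_0=0$. The coordinate vectors of $\mathbb R^d$ are $e_1,\dots,e_d$, and $e_0=0$. Matrices are treated as vectors, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$.

### 2.1 Normal Setting with Several Classes

Suppose that $P(Y=k)=\pi_k>0$ and $X\mid Y=k\sim N_p(\mu_k,\Sigma)$. We assume that $\Sigma$ is positive definite and that $\mu_0,\dots,\mu_d$ are affinely independent, so $p\ge d$. Define
$$\lambda_k=\log(\pi_k/\pi_0),\qquad \Gamma_{jk}=(\mu_j-\mu_0)'\Sigma^{-1}(\mu_k-\mu_0),\qquad 1\le j,k\le d.$$
The parameter $\theta=(\lambda,\Gamma)$ ranges over an open set $\Theta$ of dimension $D=d(d+3)/2$. For two classes $\Gamma=\Delta^2$, the squared Mahalanobis distance.

The logits $T_k=\log\{P(Y=k\mid X)/P(Y=0\mid X)\}$ are affine in $X$. The joint density of $T=(T_1,\dots,T_d)'$ and $Y$ is
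$$\pi_0\,e^{t_k}\varphi(t;m,\Gamma),\qquad m_j=\lambda_j-\Gamma_{jj}/2,\tag{1}$$
where $\varphi(\cdot\,;m,\Gamma)$ is the $N_d(m,\Gamma)$ density. In particular, $P(Y=k\mid X)=\eta_k(T)$ with $\eta_k(t)=e^{t_k}/\sum_{j=0}^de^{t_j}$.

We complete $T$ to an affine coordinate system $(T,Z)$ for $X$, in which $Z\sim N_{p-d}(0,I)$ is independent of $(T,Y)$. Put $W=(1,T',Z')'$. Every affine discriminant function is $f=BW$ for a $d\times(p+1)$ matrix $B$. Its rule returns the smallest label maximizing $f_k$, with $f_0=0$. The Bayes rule corresponds to $B^*=(0,I_d,0)$.

### 2.2 Loss Functions and Classification Methods

A loss is a family $\rho=(\rho_0,\dots,\rho_d)$ of functions on $\mathbb R^d$, where $\rho_k(s)$ is the cost of the score $s$ for a case in class $k$. No symmetry among the classes is required. We use the following conditions.

- **C1.** Each $\rho_k$ is convex, and $0\le\rho_k(s)\le Ce^{C|s|}$ for some $C$.
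- **C2.** The origin does not minimize all the $\rho_k$ simultaneously.
- **C3.** There is no nonzero direction along which all the $\rho_k$ are constant.

Under C1 the subgradients also grow at most exponentially. Conditions C2 and C3 exclude degenerate losses, for which the zero score is always a minimizer or a whole direction of the score is left undetermined.

The risk is $L(B)=E\rho_Y(BW)$. The estimator $\hat B$ is any measurable minimizer of
$$L_n(B)=\frac1n\sum_{i=1}^n\rho_{y_i}(BW_i)+\tau_nJ(B),\qquad 0\le\tau_n=o(n^{-1/2}),$$
where $J$ is a fixed nonnegative quadratic form, such as the ridge penalty. We set $\hat B=0$ if no minimizer exists. Logistic regression (LR) uses the deviance
$$\mathrm{dev}_k(s)=\log\sum_{j=0}^de^{s_j}-s_k.$$
The deviance and all the losses of Lee and Wang (2015) satisfy C1–C3.

We say that $\rho$ has the *logit link* if, for some $a>0$,
$$g_a(s)\equiv\sum_{k=0}^de^{as_k}\nabla\rho_k(s)=0\quad\text{for almost every }s.\tag{2}$$
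For a convex loss, this means that $t/a$ minimizes the conditional risk when the true logits are $t$. The deviance satisfies (2) with $a=1$, and the two-class exponential loss with $a=2$.

### 2.3 Excess Error and Relative Efficiency

Let $R(B)$ be the error rate of the rule given by $B$, and let $R^*=R(B^*)$. With $\hat B_{LDA}$ denoting the maximum likelihood plug-in coefficients, define
$$\mathrm{ARE}_\rho=\lim_{n\to\infty}\frac{E\{R(\hat B_{LDA})-R^*\}}{E\{R(\hat B)-R^*\}}.$$
Existence of the limit is part of each statement made about it below.

If the last $p$ columns of $B$ have rank $d$, then $BW$ has a nonsingular normal distribution in each class. Both $R$ and $L$ are therefore infinitely differentiable near such a $B$. We need two further properties of $R$.

**Lemma 1.**

*(a) If $|B_n|=1$ and $R(B_n)\to R^*$, then $B_n\to B^*/|B^*|$.*

*(b) The Hessian $A$ of $R$ at $B^*$ is positive semidefinite, and its null space is spanned by $B^*$.*

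## 3 Limiting Behavior of Discriminant Coefficients

### 3.1 Asymptotic Distribution and Expected Excess Error

Asymptotic normality of convex M-estimators is standard (Pollard 1991; Hjort and Pollard 1993). Because the ARE involves expectations, we also need a tail bound.

**Lemma 2.** *Assume C1. Let $B^\circ$ be a minimizer of $L$ whose last $p$ columns have rank $d$, and at which the Hessian $H$ of $L$ is positive definite. Put*
$$\zeta_n=n^{-1/2}\sum_{i=1}^n\nabla\rho_{y_i}(B^\circ W_i)W_i',\qquad D_n(U)=L_n(B^\circ+U)-L_n(B^\circ).$$

*(a) Uniformly on compact sets, $nD_n(U/\sqrt n)=\langle\zeta_n,U\rangle+\frac12\langle U,HU\rangle+o_P(1)$.*

*(b) For each $\epsilon>0$ there are $C,r_0>0$ such that, for all $n$ and $0<r\le r_0$,*
$$P\Big(\sup_{|U|\le r}\big|D_n(U)-\tfrac12\langle U,HU\rangle\big|>\epsilon r^2\Big)\le C(nr^2)^{-2}.$$

*(c) We have $\sqrt n(\hat B-B^\circ)=-H^{-1}\zeta_n+o_P(1)$. Moreover, for some $C,r_0>0$,*
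$$P(|\hat B-B^\circ|>r)\le C(nr^2)^{-2}\quad\text{for all }n\text{ and }0<r\le r_0.\tag{3}$$

**Lemma 3.** *Suppose that an estimator $\hat B$ satisfies (3) with $B^\circ=cB^*$ for some $c>0$, and that $\sqrt n(\hat B-cB^*)\xrightarrow{d}N(0,c^2V)$. Then*
$$nE\{R(\hat B)-R^*\}\to\mathcal E\equiv\tfrac12\operatorname{tr}(AV).$$
*This applies to LDA, and $0<\mathcal E_{LDA}<\infty$.*

### 3.2 Losses That Recover the Bayes Boundary

Let $\mathcal S(\rho)$ be the set of $\theta$ for which $cB^*$ is a stationary point of $L$ for some $c>0$. The factor $c$ may depend on $\theta$ in any way. The next theorem does not use convexity.

**Theorem 1.** *Suppose that each $\rho_k$ is locally Lipschitz, with $|\nabla\rho_k(s)|\le Ce^{C|s|}$ almost everywhere. If $\rho$ has the logit link, then $\mathcal S(\rho)=\Theta$. Otherwise $\mathcal S(\rho)$ is covered by countably many smooth images of $(D-1)$-dimensional manifolds. In both cases $\mathcal S(\rho)$ does not depend on $p$.*

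*Proof.* The gradient of $L$ at $cB^*$ is $E\{\nabla\rho_Y(cT)W'\}$. Its $Z$ columns vanish by independence. Put
$$a=1/c,\qquad \xi=a\Gamma^{-1}m,\qquad Q=a^2\Gamma^{-1},$$
and define
$$F(a,\xi,Q)=\int g_a(s)\exp(\xi's-s'Qs/2)\,ds.$$
By (1) and the substitution $s=ct$, the point $cB^*$ is stationary if and only if
$$F=0\quad\text{and}\quad\partial_jF=0\quad(j=1,\dots,d),\tag{4}$$
where $\partial_j=\partial/\partial\xi_j$. These equations do not involve $p$. If $g_a=0$ almost everywhere for some $a$, they hold for every $\theta$.

Suppose now that $\rho$ does not have the logit link. Let $\Omega$ be the set of $(a,\xi,Q)$ with $a>0$ and $Q$ positive definite, an open set of dimension $D+1$. The function $F$ is smooth on $\Omega$ and entire in $\xi$. Taking the $Q_{jk}$ with $j\le k$ as coordinates, we have
$$\frac{\partial F}{\partial Q_{jk}}=-\kappa_{jk}\,\partial_j\partial_kF,\qquad\kappa_{jj}=\tfrac12,\quad\kappa_{jk}=1\ \ (j<k).\tag{5}$$

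Fix a solution of (4). Some component of $g_a$, say the $i$th, is not almost everywhere zero. By uniqueness of the Fourier transform, $F_i(a,\cdot,Q)$ is a nonzero entire function. It therefore vanishes at $\xi$ to a finite order $N$, and $N\ge2$ by (4). Choose a $\xi$-derivative $h$ of $F_i$ of order $N-2$, and indices $j\le k$, such that $\partial_j\partial_kh\ne0$ at the given point. At that point $h$ and all its first $\xi$-derivatives vanish.

Since $h$ also satisfies (5), at the given point we have
$$\det\frac{\partial(h,\partial_kh)}{\partial(\xi_j,Q_{jk})}=\det\begin{pmatrix}0&-\kappa_{jk}\,\partial_j\partial_kh\\ \partial_j\partial_kh&*\end{pmatrix}=\kappa_{jk}(\partial_j\partial_kh)^2\ne0.$$
Thus the point belongs to the set where $h=\partial_kh=0$ and these two functions have independent differentials. That set is a submanifold of $\Omega$ of dimension $D-1$, and there are only countably many pairs $(h,k)$.

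Finally, $\theta$ is a smooth function of $(a,\xi,Q)$, because $\Gamma=a^2Q^{-1}$, $m=aQ^{-1}\xi$ and $\lambda_j=m_j+\Gamma_{jj}/2$. The images of the submanifolds cover $\mathcal S(\rho)$. ∎

## 4 Comparison with Logistic Regression

We can now state the main result. It makes no assumption on the smoothness of the loss, or on the existence or uniqueness of a risk minimizer.

**Theorem 2.** *Under the normal setting of Section 2.1, let $\rho$ satisfy C1–C3. Exactly one of the following holds.*

1. *There are $\alpha,a>0$ and constants $c_k$ such that $\rho_k(s)=\alpha\,\mathrm{dev}_k(as)+c_k$ for all $k$. Then $\mathrm{ARE}_\rho=\mathrm{ARE}_{LR}>0$ for every $\theta$ and $p$.*
2. *The loss has the logit link but is not of that form. Then $0<\mathrm{ARE}_\rho<\mathrm{ARE}_{LR}$ for every $\theta$ and $p$.*
3. *The loss does not have the logit link. Then there is a set $\mathcal N\subset\Theta$ of Hausdorff dimension at most $D-1$, depending only on $\rho$, outside which*
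$$\liminf_{n\to\infty}E\{R(\hat B)-R^*\}>0\quad\text{and}\quad\mathrm{ARE}_\rho=0.$$

*In particular, unless $\rho$ is of the first kind, $\mathrm{ARE}_\rho<\mathrm{ARE}_{LR}$ for Lebesgue almost every $\theta$.*

The proof occupies the rest of this section.

### 4.1 Losses without the Logit Link

A classification rule can converge even when its coefficients shrink to zero or diverge. To handle the first possibility, introduce
$$\rho_k^0(s)=\lim_{t\downarrow0}\frac{\rho_k(ts)-\rho_k(0)}t.$$
These functions are convex, positively homogeneous and Lipschitz. Let $L^0$ and $L_n^0$ be the corresponding risk and unpenalized empirical risk.

**Lemma 4.** *Assume C1 and C2. If $\liminf E\{R(\hat B)-R^*\}=0$, then $\theta\in\mathcal S(\rho)\cup\mathcal S(\rho^0)$.*

*Proof.* Along a subsequence, $R(\hat B)\to R^*$ almost surely. Pointwise convergence of finite convex functions on a dense set implies uniform convergence on compact sets (Rockafellar 1970, Theorem 10.8). So, by the strong law, $L_n\to L$ and $L_n^0\to L^0$ uniformly on compact sets, almost surely. Fix an outcome with all these properties.

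Since $R(0)>R^*$, eventually $\hat B$ is nonzero and hence is a true minimizer. By Lemma 1(a), $U_n=\hat B/|\hat B|$ tends to $U^*=B^*/|B^*|$. Pass to a further subsequence along which $|\hat B|\to r\in[0,\infty]$.

Suppose that $r=\infty$. For each $t>0$, convexity gives $L_n(tU_n)\le L_n(0)$ eventually, so $L(tU^*)\le L(0)$. By C2, some $\rho_k$ is not constant, and so it has a nonconstant affine minorant. Since the loss is nonnegative and $T$ has full support in class $k$, it follows that $L(tU^*)\to\infty$ as $t\to\infty$. This is a contradiction.

If $0<r<\infty$, then $rU^*$ minimizes $L$, and $\theta\in\mathcal S(\rho)$.

If $r=0$, then $0$ minimizes $L$. Its directional derivative $L^0$ is therefore nonnegative. On the other hand,
$$L_n^0(\hat B)\le L_n(\hat B)-L_n(0)\le0.$$
Homogeneity gives $L_n^0(U_n)\le0$, and hence $L^0(U^*)\le0$. Thus $U^*$ minimizes $L^0$, and $\theta\in\mathcal S(\rho^0)$. ∎

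The loss $\rho^0$ never has the logit link. Indeed, its gradients are constant along rays. If (2) held for $\rho^0$, then for almost every $s$ we would have
$$\sum_ke^{ats_k}\nabla\rho_k^0(s)=0\quad\text{for almost every }t>0.$$
When $s_0,\dots,s_d$ are distinct, this forces every $\nabla\rho_k^0(s)$ to vanish. Then $\rho^0=0$, so the origin minimizes every $\rho_k$, contrary to C2.

Part 3 of Theorem 2 now follows from Theorem 1 and Lemmas 3 and 4, with $\mathcal N=\mathcal S(\rho)\cup\mathcal S(\rho^0)$.

### 4.2 Losses with the Logit Link

Rescaling the score only multiplies $\tau_n$ by a constant, so we may take $a=1$ in (2). Then $B^*$ is stationary and minimizes $L$. Write
$$\eta=(\eta_1,\dots,\eta_d)',\qquad\psi_k=-\nabla\rho_k,\qquad\chi_k=e_k-\eta=-\nabla\mathrm{dev}_k.$$

*Smoothness.* We have $\sum_k\eta_k\psi_k=0$ and $\nabla\eta_k=\eta_k\chi_k$. Differentiating in the sense of distributions gives
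$$\sum_k\eta_k\nabla^2\rho_k=\sum_k\eta_k\psi_k\chi_k'\equiv M.\tag{6}$$
Each $\nabla^2\rho_k$ is a positive semidefinite matrix-valued measure, and $M$ is a function of at most exponential growth. Hence $\nabla^2\rho_k$ is itself a function, with $0\preceq\nabla^2\rho_k\preceq M/\eta_k$. It follows that $\psi_k$ is locally Lipschitz and that $M$ is continuous, symmetric and positive semidefinite. Since $\sum_k\eta_k\psi_k=0$, the $k$th column of $M$ is $\eta_k\psi_k$.

*Nonsingularity.* The Hessian of $L$ at $B^*$ satisfies
$$\langle U,HV\rangle=E\{(UW)'M(T)(VW)\}.\tag{7}$$
Suppose that $\langle U,HU\rangle=0$, and put $u(t,z)=U(1,t',z')'$. By continuity, $Mu=0$ everywhere. Therefore $u'\psi_k=0$ for every $k$, including $k=0$, and $(\nabla^2\rho_k)u=0$ almost everywhere.

Differentiating $u'\psi_k=0$ in $t$ and $z$ shows that the last $p$ columns of $U$ are orthogonal to every $\psi_k(t)$. The identity $u'\psi_k=0$ then gives the same for the first column. By C3, $U=0$. Thus $H$ is positive definite, and Lemmas 2 and 3 apply to both $\rho$ and the deviance.

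*Comparison.* Regard $\Psi=\psi_Y(T)W'$ and $\Xi=\chi_Y(T)W'$ as column vectors. Put $G=E\Psi\Psi'$ and $\mathcal I=E\Xi\Xi'$. By (6) and (7), $H=E\Psi\Xi'$. The vector
$$\delta=H^{-1}\Psi-\mathcal I^{-1}\Xi$$
is therefore uncorrelated with $\Xi$, and $H^{-1}GH^{-1}=\mathcal I^{-1}+E\delta\delta'$. The limiting covariance for logistic regression is $\mathcal I^{-1}$. Lemma 3 gives
$$\mathcal E_\rho=\mathcal E_{LR}+\tfrac12E\langle\delta,A\delta\rangle.\tag{8}$$
By Lemma 1(b), $0<\mathcal E_{LR}\le\mathcal E_\rho<\infty$. If $\rho$ is a multiple of the deviance plus constants, then $\delta=0$. This proves part 1.

*The case of equality.* Suppose that $\mathcal E_\rho=\mathcal E_{LR}$ at a single $\theta$ and $p$. By (8) and Lemma 1(b), $\delta$ is almost surely a multiple of $B^*$. Viewed as a matrix, it has zero first column. By continuity this holds at every $(t,z)$ and every label. Setting $z=0$ gives
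$$K_1(t)\psi_k(t)=K_2(t)\chi_k(t),\qquad k=0,\dots,d.$$
Here $K_1$ and $K_2$ are $d\times d$ matrices with entries affine in $t$. The matrix $K_1(0)$ is a diagonal block of $H^{-1}$, so it is positive definite. Multiplying by $\eta_k\chi_k'$ and summing, we obtain $K_1M=K_2\Lambda$, where
$$\Lambda=\sum_k\eta_k\chi_k\chi_k'=\sum_{0\le j<k\le d}\eta_j\eta_k(e_j-e_k)(e_j-e_k)'.$$

Let $P(t)=\operatorname{adj}\{K_1(t)\}K_2(t)$, a matrix of polynomials. Then $P\Lambda=\det(K_1)M$ is symmetric. The functions $e^{t_j+t_k}$, $0\le j<k\le d$, are linearly independent over the polynomials. Hence each matrix $P(t)(e_j-e_k)(e_j-e_k)'$ is symmetric, which means that each $e_j-e_k$ is an eigenvector of $P(t)$. This forces $P(t)$ to be a multiple of the identity.

Consequently $M=\omega\Lambda$ for a scalar $\omega(t)$ on the dense set where $\det K_1\ne0$. By continuity this holds everywhere, with $\omega=\operatorname{tr}M/\operatorname{tr}\Lambda$ continuous and nonnegative. Since $\Lambda$ is invertible, $\omega K_1=K_2$. The upper left entries give $\omega l_1=l_2$, where $l_1,l_2$ are affine and $l_1(0)>0$.

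If $l_1$ is constant, then $\omega$ is affine and nonnegative, hence constant. Otherwise $l_2$ vanishes on the hyperplane $l_1=0$, so it is a multiple of $l_1$, and again $\omega$ is constant. Comparing the columns of $M=\omega\Lambda$ gives $\psi_k=\omega\chi_k$ for $k\ge1$, and (2) gives the same for $k=0$. Thus $\rho_k-\omega\,\mathrm{dev}_k$ is constant for each $k$, and $\omega>0$ by C2. This proves part 2 and completes the proof of Theorem 2. ∎

## 5 Comparisons for Two Classes

Let $d=1$ and $\tilde Y=2Y-1$. By a *margin loss* we mean $\rho_Y(s)=\ell(\tilde Ys)$, where $\ell$ is nonincreasing, satisfies C1, and is differentiable at zero with $\ell'(0)<0$. Let $\psi$ be the negative of the right derivative of $\ell$.

### 5.1 The Exceptional Set for the SVM and Its Variants

The SVM uses $\ell(s)=(1-s)_+$, and the smooth SVM uses its square. The Huberized SVM with bending constant $k<1$ has $\psi(s)=2\min\{1-k,(1-s)_+\}$. The next result identifies where these methods fail.

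**Proposition 1.** *For a margin loss, suppose that*
$$q(s)=\frac1s\log\frac{\psi(-s)}{\psi(s)}\in[0,\infty]$$
*is nondecreasing and nonconstant on $(0,\infty)$. Then $\liminf E\{R(\hat B)-R^*\}>0$ whenever $\pi_0\ne\pi_1$. This covers the SVM, the smooth SVM, and the Huberized SVM with $k\le-1$ or $0\le k<1$.*

The three bending constants tabulated by Lee and Wang (2015) all lie in this range.

### 5.2 Efficiency with and without Recalibration

The biased intercept can be removed by fitting an unpenalized logistic regression of $y_i$ on the score $\hat BW_i$, as in Platt (1999). We use the same sample for both stages and call the result the *recalibrated rule*. It is not a minimizer of a single loss, so Theorem 2 does not restrict it.

Write $B=(b,c,\gamma')$. For a risk minimizer $(b,c,0)$, define
$$w=\psi\{\tilde Y(b+cT)\},\qquad v_\ell=\frac{4Ew^2}{(Ew)^2}.$$
Let $\sigma_{LR}$ be the upper left entry of the inverse of $E\{\eta_0(T)\eta_1(T)(1,T)'(1,T)\}$. The limiting covariance of LDA given by Efron (1975), expressed in our coordinates, gives the variances
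$$\sigma_{LDA}=\frac{1+\Delta^2/4+\lambda^2/\Delta^2-\lambda(\pi_1-\pi_0)}{\pi_0\pi_1}+2\lambda^2,\qquad v_{LDA}=\frac1{\pi_0\pi_1}+\Delta^2$$
for $\sqrt n\,\hat b$ and for each coordinate of $\sqrt n\,\hat\gamma$, respectively.

**Theorem 3.** *Consider a margin loss whose risk has a minimizer $(b,c,0)$ with $c>0$. Such a minimizer exists if $\ell$ is differentiable, and it exists with $b=0$ if $\pi_0=\pi_1$.*

*(a) If $\pi_0=\pi_1$, then*
$$\mathrm{ARE}_\rho=\Big(1+\frac{\Delta^2}4\Big)\frac{(Ew)^2}{Ew^2}.$$

*(b) For arbitrary proportions, the recalibrated rule has*
$$\mathrm{ARE}=\frac{\sigma_{LDA}+(p-1)v_{LDA}}{\sigma_{LR}+(p-1)v_\ell}.$$

*(c) For all proportions and all $\Delta>0$, the value of $v_\ell$ is strictly smaller for the squared hinge loss than for the deviance.*

Part (a) contains the four balanced-case formulas of Lee and Wang (2015). For example, the exponential loss has $w=e^{-\tilde YT/2}$, so that $Ew=e^{-\Delta^2/8}$ and $Ew^2=1$. Recalibration leaves unpenalized logistic regression unchanged, so part (b) also gives $\mathrm{ARE}_{LR}$. Combining Proposition 1 with Theorem 3 yields the following.

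**Corollary 1.** *For two classes and every $\Delta>0$, the smooth SVM is strictly more efficient than logistic regression if $\pi_0=\pi_1$, and has efficiency zero otherwise. If $p\ge2$, the recalibrated smooth SVM is strictly more efficient than logistic regression for all proportions.*

The line $\pi_0=\pi_1$ has dimension $1=D-1$. The dimension bound in Theorem 2 therefore cannot be lowered for two classes.

## 6 Conclusion

For normal classes with a common covariance and affinely independent means, logistic regression has the highest error rate efficiency, almost everywhere, among all fixed losses satisfying C1–C3. The reason is that recovering the Bayes boundary on a set of positive measure already forces a loss to have the logit link. The higher efficiency of the smooth SVM holds at every separation, but only at exactly equal proportions. With two or more attributes, a second fitting stage extends it to all proportions.

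The results concern a fixed dimension and a loss that does not change with the sample size or the data. They do not cover affinely dependent class means, as arise when $p<d$. We have also not determined whether the exceptional set can have dimension $D-1$ for three or more classes.

## Appendix

### Geometry of the Error Rate (Lemma 1)

Let $C_k$ be the open region where $T_k$ is the unique largest logit. Let $F_{jk}$ be the set where $T_j=T_k$ exceeds all other logits. It is a nonempty relatively open part of a hyperplane.

Suppose that an affine map $u$, with $u_0=0$, satisfies $u_j=u_k$ on every $F_{jk}$. Then $u=cT$ for a scalar $c$. Indeed, $F_{0k}$ gives $u_k=c_kT_k$. For $j,k\ge1$ we have $T_j=T_k>0$ on $F_{jk}$, so $c_j=c_k$.

For (a), let $B$ be a limit point and put $f=BW$. Suppose that $f_j>f_k$ at a point of $C_k$. Along the subsequence, the rules eventually avoid label $k$ on a fixed ball in $C_k$, which contradicts $R(B_n)\to R^*$. Hence $f_k\ge f_j$ on the closure of $C_k$ for all $j,k$. It follows that $f_j=f_k$ on $F_{jk}$, and so $f=cT$ with $c\ge0$. The condition $|B|=1$ determines $c$.

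For (b), $A$ is positive semidefinite because $B^*$ minimizes $R$. Also $AB^*=0$, because $R(cB^*)=R^*$ for $c>0$. Suppose that $U$ is not a multiple of $B^*$, and put $u=UW$. For some $j,k$ and $\nu>0$, we have $u_k-u_j>2\nu$ on a small ball centered in $F_{jk}$. Take the ball so small that the other logits stay below $T_j$ and $T_k$ by a fixed amount.

On the part of the ball where $\nu\epsilon<T_j-T_k<2\nu\epsilon$, the Bayes label is $j$, but the rule $B^*+\epsilon U$ does not return $j$. This part has probability of order $\epsilon$, and the conditional excess error on it is at least a constant multiple of $\epsilon$. Thus $R(B^*+\epsilon U)-R^*\ge c'\epsilon^2$ for some $c'>0$ and all small $\epsilon>0$. Hence $\langle U,AU\rangle>0$. ∎

### Convex Risk Minimizers (Lemmas 2 and 3)

Put $h_0(U)=\frac12\langle U,HU\rangle$. For Lemma 2(a), the function $nD_n(U/\sqrt n)-\langle\zeta_n,U\rangle$ is convex in $U$. Its mean tends to $h_0(U)$, since $\nabla L(B^\circ)=0$ and $\sqrt n\,\tau_n\to0$. Its variance tends to zero by dominated convergence, since $\rho_Y$ is almost surely differentiable at $B^\circ W$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard 1991), which proves (a).

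For (b), there are a finite set $\mathcal U$ and $\nu>0$ such that every convex function within $\nu$ of $h_0$ on $\mathcal U$ is within $\epsilon$ of $h_0$ on the unit ball. Otherwise, enumerating a dense set would contradict the theorem of Rockafellar quoted in Lemma 4.

Apply this to $U\mapsto r^{-2}D_n(rU)$. For $U\in\mathcal U$, this quantity is the sum of three parts.

- The mean of the unpenalized part is within $\nu/3$ of $h_0(U)$ if $r_0$ is small.
- The penalty contributes $O(\tau_n/r)=O\{(nr^2)^{-1/2}\}$. This is below $\nu/3$ when $nr^2$ is large, and otherwise the asserted bound is trivial.
- The rest is an average of $n$ independent centered variables with $L^4$ norm $O(1/r)$. Its fourth moment is $O\{(nr^2)^{-2}\}$.

Markov's inequality and a union bound prove (b).

For (c), take $\epsilon$ below half the smallest eigenvalue of $H$. Outside the event in (b), $D_n>0$ on the sphere $|U|=r$. By convexity, minimizers of $L_n$ then exist and lie within $r$ of $B^\circ$. This proves (3). In particular $\sqrt n(\hat B-B^\circ)$ is bounded in probability, and (a) gives the linear representation.

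For Lemma 3, scale invariance shows that the Hessian of $R$ at $cB^*$ is $A/c^2$. So $n\{R(\hat B)-R^*\}$ converges in distribution to $\frac12\langle U,AU\rangle$ with $U\sim N(0,V)$. It is bounded by a constant multiple of
$$V_n=n\min(|\hat B-cB^*|^2,r_0^2).$$
By (3), $P(V_n>x)\le C/x^2$ for all $x>0$. The sequence is therefore uniformly integrable, and its expectations converge.

The LDA coefficients are a smooth function of finitely many sample moments near their population values. Fourth moment bounds give (3), and the delta method gives asymptotic normality. The limiting covariance is nonsingular, because the Fisher information of the normal model is nonsingular and the coefficients have a surjective differential in $(\lambda_k,\mu_k)_{k\ge1}$. Since $A\ne0$, we get $\mathcal E_{LDA}>0$. ∎

### Unequal Proportions (Proposition 1)

The risk $L^0(B)=\ell'(0)E(\tilde YBW)$ is linear. It has no stationary point when $E\tilde Y\ne0$. By Lemma 4, it is enough to show that $\theta\notin\mathcal S(\rho)$.

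Suppose that (4) holds. Put $\nu=a\lambda/\Delta^2\ne0$, so that $\xi=\nu-a/2$. Then $\int h(s)e^{\nu s}ds=\int sh(s)e^{\nu s}ds=0$, where
$$h(s)=\{e^{-as/2}\psi(-s)-e^{as/2}\psi(s)\}e^{-Qs^2/2}.$$
Since $h$ is odd,
$$\int_0^\infty h(s)\sinh(|\nu|s)\,ds=0,\qquad\int_0^\infty h(s)\,s\cosh(|\nu|s)\,ds=0.$$
On $(0,\infty)$, $h$ has the sign of $q-a$. It is therefore not almost everywhere zero. By the first equation it changes sign, and by monotonicity it does so once, from negative to positive, at some $\bar s>0$. The function $s\coth(|\nu|s)$ is strictly increasing. Hence
$$\int_0^\infty h(s)\sinh(|\nu|s)\{s\coth(|\nu|s)-\bar s\coth(|\nu|\bar s)\}\,ds>0,$$
which contradicts the two equations.

For each listed loss, $q=\infty$ on $[1,\infty)$. On $(0,1)$, the function $sq(s)$ equals

- $0$ for the SVM;
- $\log\{(1+s)/(1-s)\}$ for the smooth SVM and for $k\le-1$;
- $\max[0,\log\{(1-k)/(1-s)\}]$ for $0\le k<1$.

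Each is convex and vanishes at zero, so $q$ is nondecreasing. ∎

### Margin Losses and Recalibration (Theorem 3)

*Existence.* If $B\ne0$, then $\tilde YBW<0$ with positive probability. Since $\ell(s)\ge\{\ell(0)+\ell'(0)s\}_+$, we get $L(tB)\to\infty$. Thus $L$ has a minimizer, and Jensen's inequality allows us to take $\gamma=0$. If $\pi_0=\pi_1$, then $(T,\tilde Y)$ and $(-T,-\tilde Y)$ have the same distribution, and convexity allows us to take $b=0$.

Let $b_0$ be a best constant score, with $b_0=0$ in the balanced case. Under either stated hypothesis, $\ell$ is differentiable at $\pm b_0$, and $\pi_1\psi(b_0)=\pi_0\psi(-b_0)>0$. The class means of $T$ differ by $\Delta^2$. So the derivative of $L(b_0,c,0)$ at $c=0$ is $-\pi_1\psi(b_0)\Delta^2<0$. The convex function $c\mapsto\min_bL(b,c,0)$ therefore has only positive minimizers.

*Limiting distribution.* Put $S=b+cT$, and let $\varphi_k$ be its density in class $k$. For $U=(u_0,u_1,\gamma')$,
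$$\langle U,HU\rangle=\sum_k\pi_k\int\Big[\Big(u_0+u_1\frac{s-b}c\Big)^2+|\gamma|^2\Big]\varphi_k(s)\,d\rho_k'(s).$$
For smooth losses this follows by differentiation. The general case follows by mollification, since the derivatives of $L$ can be placed on the normal density. The measure $d\ell'$ is nonzero and has no atom at zero. Its symmetrization $d\rho_0'+d\rho_1'$ is thus not concentrated at one point, and $H$ is positive definite.

The matrix $H$ is block diagonal, with $Z$ block $hI$, where $h=\sum_k\pi_k\int\varphi_k\,d\rho_k'$. Stationarity gives
$$E(w\tilde Y)=E(w\tilde YT)=0.\tag{9}$$
Integration by parts and (9) yield
$$ch\Delta^2=E\big[\rho_Y'(S)\{T-E(T\mid Y)\}\big]=\tfrac12\Delta^2Ew.$$
The $Z$ block of the covariance of $\zeta_n$ is $(Ew^2)I$. By Lemma 2, $\hat g=\hat\gamma/\hat c$ satisfies (3) with center zero, and $\sqrt n\,\hat g\xrightarrow{d}N(0,v_\ell I)$.

*Excess error.* Let $e(x)$ be the error rate of thresholding $T$ at $x$. By (1), $e'(0)=0$ and $e''(0)=\kappa\equiv\pi_0\varphi(0;m,\Delta^2)$. For $c>0$ we have $R(b,c,\gamma)=E\,e\{-(b+\gamma'Z)/c\}$. Therefore
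$$\langle U,AU\rangle=\kappa(u_0^2+|\gamma|^2),\qquad\mathcal E_{LDA}=\frac\kappa2\{\sigma_{LDA}+(p-1)v_{LDA}\}.$$

*Part (a).* By symmetry $H$ is diagonal, and its intercept entry is $h$. So $\sqrt n\,\hat b/c$ also has limiting variance $v_\ell$. Lemma 3 gives $\mathcal E_\rho=\kappa pv_\ell/2$. In the balanced case $\sigma_{LDA}=v_{LDA}=4+\Delta^2$, which proves (a).

*Part (b).* When $\hat c\ne0$, recalibration minimizes the empirical deviance over the plane $\{(\alpha_0,\alpha_1,\alpha_1\hat g')\}$. This plane contains $B^*+(0,0,\hat g')$.

Apply Lemma 2(b) to the deviance, with a small $\epsilon$. Outside an event of probability $O\{(nr^2)^{-2}\}$, its approximation holds and $|\hat g|\le\epsilon r$. The empirical deviance at $B^*+(0,0,\hat g')$ is then smaller than anywhere on the sphere of radius $r$ about $B^*$. By convexity, the recalibrated estimator $\tilde B$ exists and lies inside that sphere. Thus it satisfies (3), and
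$$\sqrt n(\tilde B-B^*)=\sqrt n(\hat\alpha_0,\hat\alpha_1-1,\hat g')+o_P(1).$$

Now use Lemma 2(a) for the deviance. Its Hessian is block diagonal, so the quadratic approximation has no term coupling $(\alpha_0,\alpha_1)$ with $\hat g$. Hence $\sqrt n(\hat\alpha_0,\hat\alpha_1-1)$ has the same linear representation as in logistic regression on $T$ alone. Together with the representation of $\hat g$, this gives joint asymptotic normality. Lemma 3 yields $\mathcal E=\frac\kappa2\{\sigma_{LR}+(p-1)v_\ell\}$, which proves (b).

*Part (c).* Let $\bar w$ and $\bar w^*$ be the weights for the squared hinge loss and the deviance, each divided by its mean. Put $\Upsilon=1-\tilde Y(b+cT)$, using the squared hinge minimizer, so that $\bar w=\Upsilon_+/E\Upsilon_+$. Both weights satisfy (9), so $E(\bar w\Upsilon)=E(\bar w^*\Upsilon)=1$. Since $\bar w^*\ge0$,
$$E(\bar w\bar w^*)\ge\frac{E(\Upsilon\bar w^*)}{E\Upsilon_+}=\frac1{E\Upsilon_+}=E\bar w^2.$$
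It follows that
$$E(\bar w^*)^2\ge E\bar w^2+E(\bar w^*-\bar w)^2.$$
The last term is positive, because $\bar w$ vanishes with positive probability while $\bar w^*$ never does. ∎
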